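# Nestedness of effective scenarios in distributionally robust stochastic programs: substitutes and simplices

Claude

*Autonomous unpublished manuscript*

**Abstract** A scenario of a distributionally robust stochastic program is effective if forcing its probability to zero changes the optimal value. One expects an ineffective scenario to stay ineffective as the ambiguity set grows, but this fails in general. We ask which convex cost models guarantee it under the total variation distance, for every finite set of scenarios with positive nominal probabilities. When the costs may carry arbitrary scenario-dependent constants, the guarantee holds if and only if the minimax value is a submodular function of those constants. It then extends to every real-valued $\phi$-divergence with finite slope at zero. We also classify the costs $c\cdot x+\psi(\xi-Tx)$ with an unrestricted random right-hand side $\xi$ and no added constants. We assume that $\psi$ is convex with a unique minimizer, that the cost is coercive, and that the feasible set is a convex body in $\mathbb R^m$. The guarantee holds exactly when the cost has $m+1$ slopes and the feasible set is defined by inequalities whose normals are differences of these slopes. Thus the newsvendor and an assembly model have the guarantee, whereas the two-item newsvendor does not.

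**Keywords** Stochastic programming · Distributionally robust optimization · Effective scenarios · Submodularity

**Mathematics Subject Classification** 90C15 · 90C31 · 90C47

## 1 Introduction

A decision maker who uses a distributionally robust model rarely knows how large the ambiguity set should be. The model is therefore solved at several levels of robustness, and it matters which conclusions carry over from one level to the next. One such conclusion is that a scenario can be ignored.

To make this precise, let $\mathbb X\subset\mathbb R^m$ be nonempty, convex and compact, and let $\Omega$ be a finite set of scenarios. Each cost $h_\omega$ is convex and finite on an open convex set containing $\mathbb X$. Let $\Delta$ be the set of probability vectors on $\Omega$. The nominal distribution $q\in\Delta$ is assumed throughout to have positive entries. We consider

$$
\min_{x\in\mathbb X}\ \max_{p\in\mathcal P_\gamma}\ \sum_{\omega\in\Omega}p_\omega h_\omega(x),
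\qquad
\mathcal P_\gamma:=\Big\{p\in\Delta:\ \tfrac12\sum_{\omega\in\Omega}|p_\omega-q_\omega|\le\gamma\Big\}.
\tag{DRSP-V}
$$

Rahimian, Bayraksan and Homem-de-Mello [8] call a set of scenarios *effective* if forcing its probability to zero lowers the optimal value. As $\gamma$ grows, the worst-case distribution concentrates on costlier scenarios, so the effective scenarios might be expected to form a shrinking family. The authors of [8] state three conjectures of this kind and refute each by an example. They prove monotonicity for newsvendor problems under suitable assumptions in [9], and they leave general conditions open. Later work identifies effective scenarios in multistage problems [10] and under the Wasserstein distance [16].

In this paper we ask what is special about the newsvendor. *Which cost models have nested effective scenarios whatever the data are?* The answer involves no probabilities. Let an adversary choose a distribution and pay a price for each unit of probability placed on each scenario. Nestedness is guaranteed when the scenarios are substitutes for this adversary, and for models closed under adding constants it is guaranteed only then.

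The notion of substitutes comes from economics [1,4] and discrete convex analysis [7]. Our sufficiency proof applies the lattice method of Topkis [14] to the dual problem. Its closest antecedent is due to Shioura [12, Theorem 4.1]. He shows that minimizers of an integer M-convex function over growing $\ell_1$-balls can be chosen to move monotonically away from the center. Converse theorems of a similar spirit are known for equilibrium existence [4] and for comparative statics [6]. In our setting only the vanishing of a probability is observed, and the ambiguity set must be a total variation ball, so the converse needs its own construction. To our knowledge, no necessary and sufficient condition for nestedness of effective scenarios was previously known.

Our contributions are as follows:

(i) For models closed under adding constants, each of the three conjectures of [8] holds for all data if and only if the scenarios are substitutes.

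(ii) Substitutes give nestedness of all ineffective subsets, for every real-valued $\phi$-divergence with finite slope at zero.

(iii) In a nested model closed under adding constants, the gradients at an interior decision form a simplex whenever they surround the origin. For $m=1$ this gives a complete first-order test for finite lists of costs.

(iv) Under the assumptions stated in the abstract, we determine all nested models with a random right-hand side, together with their feasible sets.

Section 2 gives an example and the definitions. Section 3 derives a dual of the assessment problem. Section 4 states and proves the main results, and Sect. 5 applies them. Section 6 concludes. Two auxiliary lemmas, marked "A-", are in the Appendix.

## 2 Nestedness for DRSP

For $\mathcal F\subset\Omega$, let $\mathrm{val}_\gamma(\mathcal F)$ be the optimal value after the constraints $p_\omega=0$, $\omega\in\mathcal F$, are added to the inner problem. This is the *assessment problem* of [8], and its value is $-\infty$ if no $p$ is feasible. Write $\mathrm{val}_\gamma:=\mathrm{val}_\gamma(\emptyset)$. The set $\mathcal F$ is *ineffective* at $\gamma$ if $\mathrm{val}_\gamma(\mathcal F)=\mathrm{val}_\gamma$, and *effective* otherwise. The conjectures of [8] are:

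- **(C1)** The number of effective scenarios is nonincreasing in $\gamma$.
- **(C2)** A scenario that is ineffective at some level is ineffective at all larger levels.
- **(C3)** No scenario changes its status more than once.

Since $q>0$, every scenario is effective at $\gamma=0$. Hence (C2) is equivalent to (C3) and implies (C1). Positivity of $q$ matters: [8, Example 3] is a newsvendor problem with zero nominal probabilities that violates (C1).

### 2.1 Motivating example

*Example 1* Consider one item with $\mathbb X=[0,9]$ and cost $\psi(d-x)$, where $\psi(z)=\max\{-z,\,z,\,3z-6\}$. This is a newsvendor whose unit backorder cost rises from 1 to 3 after three units. Let $d=(0,2,5,9)$ and $q=(0.65,\,0.05,\,0.20,\,0.10)$. The following pairs are saddle points.

| $\gamma$ | $x$ | costs at $x$ | $p$ | value |
|---|---|---|---|---|
| 0.05 | 3 | $(3,1,2,12)$ | $(0.65,\,0,\,0.20,\,0.15)$ | 4.15 |
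| 0.10 | 4 | $(4,2,1,9)$ | $(0.65,\,0.05,\,0.10,\,0.20)$ | 4.60 |

The scenario $d=2$ is ineffective at $\gamma=0.05$, because the saddle point gives it probability zero. At $\gamma=0.10$, removing it lowers the worst-case cost of $x=4$ to 4.55, so it is effective again. □

The extra weight on the largest demand raises the order, and this makes the low demand $d=2$ worth keeping for the adversary. These two scenarios behave as complements. We will see that the third slope of $\psi$ is what allows this.

### 2.2 Definitions and properties

**Definition 1** A *cost model* $\mathcal H$ is a set of convex cost functions as in Sect. 1. An *instance* of $\mathcal H$ consists of a finite list of members, with repetitions allowed, and a positive nominal distribution. The model is *nested* if every instance of (DRSP-V) satisfies (C2). It is *closed under constants* if $h+b\in\mathcal H$ for all $h\in\mathcal H$ and $b\in\mathbb R$.

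For continuous convex functions $g_1,\dots,g_J$ on $\mathbb X$, define

$$
R(v):=\min_{x\in\mathbb X}\max_j\,\{g_j(x)-v_j\},\qquad
G(p):=\min_{x\in\mathbb X}\sum_j p_jg_j(x).
$$

The function $R$ is convex, Lipschitz and nonincreasing, and $R(v+t\mathbf 1)=R(v)-t$. For a probability vector $p$,

$$
G(p)=\min_{v}\{R(v)+p\cdot v\}. \tag{1}
$$

Indeed, a maximum is at least an average, and equality holds at $v=(g_j(x))_j$ when $x$ attains $G(p)$. If $p$ is not a probability vector, then $R(v)+p\cdot v$ is unbounded below.

**Definition 2** The functions $g_1,\dots,g_J$ are *substitutes* if $R$ is submodular, that is,
$$R(v\wedge w)+R(v\vee w)\le R(v)+R(w)\quad\text{for all }v,w\in\mathbb R^J,$$
where $\wedge$ and $\vee$ denote the componentwise minimum and maximum.

By the minimax theorem, $R(v)=\max_p\{G(p)-p\cdot v\}$ over probability vectors $p$. Thus $R$ is the adversary's profit at prices $v$, and Definition 2 is the usual form of the substitutes condition [1,7].

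**Proposition 1** *(i) Any two functions are substitutes. (ii) If $g_1,\dots,g_J$ are substitutes, so is every finite list of functions of the form $h_\omega=\max_j\{g_j+b_{\omega j}\}$ with $b_{\omega j}\in\mathbb R$.*

*Proof* (i) We have $R(v_1,v_2)=R(v_1-v_2,0)-v_2$, and a convex function of $v_1-v_2$ is submodular.

(ii) The function associated with the new list is $R\circ B$, where $B_j(v):=\min_\omega\{v_\omega-b_{\omega j}\}$. We have $B(v\wedge w)=B(v)\wedge B(w)$ and $B(v\vee w)\ge B(v)\vee B(w)$. Since $R$ is submodular and nonincreasing, $R\circ B$ is submodular. □

Because $\mathbb X$ is compact, part (ii) includes all lists of functions of the form $g_j+b$.

## 3 A dual of the assessment problem

We call $\phi:[0,\infty)\to\mathbb R$ *admissible* if it is convex, $\phi(1)=0$, and its right derivative $\phi'(0+)$ is finite. The associated ambiguity set [2,3] is

$$
\mathcal P_\gamma=\{p\in\Delta: I_\phi(p)\le\gamma\},\qquad I_\phi(p):=\sum_\omega q_\omega\phi(p_\omega/q_\omega).
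$$

Effectiveness is defined as before. Examples are the total variation distance and the modified $\chi^2$ distance.

Subtracting $\phi'(0+)(t-1)$ from $\phi(t)$ does not change $I_\phi$ on $\Delta$. We therefore assume $\phi'(0+)=0$, so that $\phi$ is nondecreasing. For the total variation distance this normalization gives $\phi(t)=(t-1)_+$.

Let $R$ and $G$ be formed from the costs $h_\omega$, and put $\tau:=2/\min_\omega q_\omega$. For $\lambda\ge0$, define

$$
K(s,\lambda):=\max_{0\le t\le\tau}\{st-\lambda(\phi(t)-\phi(0))\},
$$

$$
W^{\mathcal F}_\gamma(v,\lambda):=R(v)+\lambda(\gamma-\phi(0))+\sum_{\omega\notin\mathcal F}q_\omega K(v_\omega,\lambda),
$$

and write $W_\gamma:=W^\emptyset_\gamma$. The normalization gives

$$
K(s,\lambda)=0\ \text{ if } s\le0,\qquad K(s,\lambda)>0\ \text{ if } s>0. \tag{2}
$$

For the total variation distance, $K(s,\lambda)=s_+$ whenever $s\le\lambda$. The next lemma adapts standard $\phi$-divergence duality [3] to the assessment problem.

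**Lemma 1** *Let $\phi$ be admissible and $\gamma>0$.*

*(i) We have $\mathrm{val}_\gamma(\mathcal F)=\max\{G(p):p\in\mathcal P_\gamma,\ p_{\mathcal F}=0\}=\inf_{v,\ \lambda\ge0}W^{\mathcal F}_\gamma(v,\lambda)$.*

*(ii) The function $W_\gamma$ has a minimizer $(v,\lambda)$. For any such minimizer, every ineffective $\mathcal F$ satisfies $v_{\mathcal F}\le0$.*

*(iii) The function $K$ is submodular on $\mathbb R\times[0,\infty)$.*

*Proof* (i) The first equality is the minimax theorem. For the second, consider
$$L(p;v,\lambda):=R(v)+p\cdot v+\lambda(\gamma-I_\phi(p))$$
for $p$ in the box $\{0\le p\le\tau q,\ p_{\mathcal F}=0\}$. Its maximum over $p$ is $W^{\mathcal F}_\gamma(v,\lambda)$. By (1), its infimum over $(v,\lambda)$ is $G(p)$ if $p\in\mathcal P_\gamma$, and $-\infty$ otherwise. The box is compact, so Sion's theorem [13] allows the two operations to be interchanged.

(ii) Choose $\epsilon>0$ such that every $p$ with $\|p-q\|\le\epsilon$ lies in the box for $\mathcal F=\emptyset$ and satisfies $I_\phi(p)\le\gamma/2$. Maximizing $L$ over these $p$ and using $R(v)\ge G(q)-q\cdot v$ gives
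$$W_\gamma(v,\lambda)\ge G(q)+\epsilon\|v\|+\lambda\gamma/2.$$
Hence the continuous function $W_\gamma$ has a minimizer. If $v_\omega>0$ for some $\omega\in\mathcal F$, then (2) gives $\mathrm{val}_\gamma(\mathcal F)\le W_\gamma^{\mathcal F}(v,\lambda)<W_\gamma(v,\lambda)=\mathrm{val}_\gamma$, so $\mathcal F$ is effective.

(iii) Let $s\le s'$ and $\mu\le\lambda$, and let $t$ and $t'$ attain $K(s,\mu)$ and $K(s',\lambda)$. Use $\min\{t,t'\}$ as a trial point in $K(s,\lambda)$ and $\max\{t,t'\}$ in $K(s',\mu)$. The sum of the two objective values exceeds $K(s,\mu)+K(s',\lambda)$ by $(\lambda-\mu)(\phi(t')-\phi(t))\ge0$ if $t\le t'$, and by $(s'-s)(t-t')\ge0$ otherwise. □

## 4 Characterizing nestedness for DRSP-V

### 4.1 Main results

The first two theorems identify the condition behind (C1)–(C3).

**Theorem 1** (Sufficiency) *Suppose that the costs $h_\omega$, $\omega\in\Omega$, are substitutes and that $q>0$. Let $\phi$ be admissible and $0<\gamma\le\gamma'$. Then every subset that is ineffective at $\gamma$ is ineffective at $\gamma'$. In particular, (DRSP-V) satisfies (C1)–(C3).*

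**Theorem 2** (Necessity) *Let $\mathcal H$ be closed under constants. If some finitely many members of $\mathcal H$ are not substitutes, then $\mathcal H$ has an instance of (DRSP-V) that violates (C1), (C2) and (C3).*

For a model closed under constants, each conjecture therefore holds for all instances exactly when every finite list of members consists of substitutes. Moreover, nestedness of single scenarios under the total variation distance implies nestedness of all subsets under all admissible divergences.

The next theorem shows how restrictive the condition is.

**Theorem 3** (Gradients of a nested model)

*(i) Let $\mathcal H$ be nested and closed under constants, and let $x^0\in\operatorname{int}\mathbb X$. Let $A$ be the set of gradients at $x^0$ of the members that are differentiable there. If $0\in\operatorname{int}\operatorname{conv}A$, then $A$ has exactly $m+1$ elements.*

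*(ii) Let $m=1$. Costs $g_1,\dots,g_J$ are substitutes if and only if their derivatives take only two values at almost every $x\in\mathbb X$ at which they take both signs.*

Many two-stage models have a random right-hand side but no random constant. Consider

$$
h(x,\xi):=c\cdot x+\psi(\xi-Tx),\qquad \mathcal H:=\{h(\cdot,\xi):\xi\in\mathbb R^r\}, \tag{3}
$$

where $\psi:\mathbb R^r\to\mathbb R$ is convex and $T$ is an $r\times m$ matrix. Let $\mathcal D$ be the set on which $\psi$ is differentiable. The *slopes* of the model are the elements of

$$
A:=\{a(z):z\in\mathcal D\},\qquad a(z):=c-T^\top\nabla\psi(z).
$$

**Theorem 4** (Random right-hand sides) *Suppose that $\mathbb X$ has nonempty interior, that $\psi(z)>\psi(0)=0$ for $z\ne0$, and that $h(\cdot,0)$ has bounded sublevel sets in $\mathbb R^m$. Model (3) is nested if and only if both of the following hold:*

*(i) there are exactly $m+1$ slopes $a_0,\dots,a_m$;*

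*(ii) $\mathbb X=\{x:(a_j-a_l)\cdot x\le\alpha_{jl}\ \text{for all } j,l\}$ for some numbers $\alpha_{jl}$.*

*If (i) and (ii) hold, then Theorem 1 applies to every instance. Otherwise, some instance violates (C1), (C2) and (C3).*

The assumption on $\psi$ holds, for example, in two-stage linear programs with fixed complete recourse and positive second-stage costs. In suitable coordinates, the sets in (ii) are the alcoved polytopes of [5], with real right-hand sides allowed.

### 4.2 Proofs

#### 4.2.1 Proof of sufficiency

*Proof of Theorem 1* Let $\mathcal F$ be ineffective at $\gamma$, and let $(v,\lambda)$ minimize $W_\gamma$. By Lemma 1(ii), $v_{\mathcal F}\le0$. By (2),
$$W^{\mathcal F}_\gamma(v,\lambda)=\mathrm{val}_\gamma=\mathrm{val}_\gamma(\mathcal F),$$
so $(v,\lambda)$ also minimizes $W^{\mathcal F}_\gamma$.

The function $W^{\mathcal F}_\gamma$ is submodular, by the hypothesis on $R$ and Lemma 1(iii). For any $w$ and any $\mu\ge0$, we thus have

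$$
W^{\mathcal F}_\gamma(v\wedge w,\lambda\wedge\mu)
\le W^{\mathcal F}_\gamma(w,\mu)+W^{\mathcal F}_\gamma(v,\lambda)-W^{\mathcal F}_\gamma(v\vee w,\lambda\vee\mu)
\le W^{\mathcal F}_\gamma(w,\mu).
$$

Adding $(\gamma'-\gamma)(\lambda\wedge\mu)\le(\gamma'-\gamma)\mu$ gives the same inequality with $\gamma'$ in place of $\gamma$. Since $v\wedge w\le0$ on $\mathcal F$, it follows from (2) that

$$
\mathrm{val}_{\gamma'}\le W_{\gamma'}(v\wedge w,\lambda\wedge\mu)=W^{\mathcal F}_{\gamma'}(v\wedge w,\lambda\wedge\mu)\le W^{\mathcal F}_{\gamma'}(w,\mu).
$$

Taking the infimum over $(w,\mu)$ yields $\mathrm{val}_{\gamma'}\le\mathrm{val}_{\gamma'}(\mathcal F)$. The reverse inequality always holds. □

#### 4.2.2 Two constructions of counterexamples

From now on the distance is total variation. The first lemma builds a nominal distribution from two prescribed saddle points.

**Lemma 2** *Let $h_0,\dots,h_n\in\mathcal H$, and let $p,p'$ be probability vectors with $q_\omega:=\max\{p_\omega,p'_\omega\}>0$ for $\omega\ge1$. Let $x$ and $x'$ minimize $\sum_\omega p_\omega h_\omega$ and $\sum_\omega p'_\omega h_\omega$ over $\mathbb X$. Suppose that there are numbers $\eta,\eta'$ such that:*

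*(a) $h_0(x)>\eta$, and for every $\omega\ge1$,*
$$h_\omega(x)<h_0(x),\qquad h_\omega(x)<\eta\Rightarrow p_\omega=0,\qquad h_\omega(x)>\eta\Rightarrow p_\omega=q_\omega,$$
*and the same holds for $(x',p',\eta')$;*

*(b) $p'_0>p_0>\|p'-p\|_1$;*

*(c) $p_1=0$ and $h_1(x')>\eta'$.*

*Then $\mathcal H$ has an instance that violates (C1), (C2) and (C3).*

*Proof* Put
$$\gamma:=\sum_{\omega\ge1}(p'_\omega-p_\omega)_+,\qquad q_0:=p_0-\gamma,\qquad \gamma':=p'_0-q_0.$$
Then $q$ is a positive probability vector and $0<q_1\le\gamma<\gamma'<1$. Only scenario 0 has $p_\omega>q_\omega$ or $p'_\omega>q_\omega$. Hence $p\in\mathcal P_\gamma$ and $p'\in\mathcal P_{\gamma'}$.

Set $v_\omega:=h_\omega(x)-\eta$ and $\lambda:=v_0$. Then $R(v)\le\eta$ and $v_\omega\le\lambda$ for all $\omega$. By (a),

$$
W_\gamma(v,\lambda)\le\eta+\lambda\gamma+\sum_{\omega\ge0}q_\omega(v_\omega)_+=\eta+p\cdot v=G(p).
$$

By Lemma 1(i), $p$ maximizes $G$ over $\mathcal P_\gamma$ and $(v,\lambda)$ minimizes $W_\gamma$. The same argument applies at $\gamma'$.

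Since $p_1=0$, scenario 1 is ineffective at $\gamma$. Since $h_1(x')>\eta'$, it is effective at $\gamma'$ by Lemma 1(ii). This violates (C2) and (C3).

Finally, split scenario 1 into $n+1$ copies that share its probabilities equally. The hypotheses are preserved. At most $n$ scenarios are then effective at $\gamma$, and at least $n+1$ are effective at $\gamma'$, so (C1) fails too. □

The second lemma is a first-order obstruction. Neither lemma requires closure under constants.

**Lemma 3** *Let $x^0\in\operatorname{int}\mathbb X$. Let $h_0,h_1,\dots,h_{m+1}$ and finitely many further functions $h_\omega$, $\omega\in\mathcal B$, belong to $\mathcal H$ and be differentiable at $x^0$, with gradients $a_\omega$. Suppose that:*

*(a) $h_1(x^0)=\dots=h_{m+1}(x^0)<h_\omega(x^0)<h_0(x^0)$ for all $\omega\in\mathcal B$;*

*(b) $0\in\operatorname{int}\operatorname{conv}\{a_\omega:\omega\in\mathcal B\}$;*

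*(c) the affine hull of $a_2,\dots,a_{m+1}$ is a hyperplane that strictly separates $a_0$ from $a_1$.*

*Then $\mathcal H$ has an instance that violates (C1), (C2) and (C3).*

*Proof* We verify Lemma 2 with $x:=x^0$ and $\eta:=h_1(x^0)$.

*The second decision.* Let $w$ be the unit normal of the hyperplane with $w\cdot(a_1-a_2)>0$. Define

$$
\Phi(y):=\big((h_3-h_2)(x^0+y),\ \dots,\ (h_{m+1}-h_2)(x^0+y),\ w\cdot y\big)\in\mathbb R^m.
$$

This map is continuous near $0$ and vanishes at $0$. Its derivative $\Phi'$ at $0$ is invertible, and $\Phi'w=e_m$. For small $s>0$, the map
$$y\mapsto sw-(\Phi')^{-1}\big(\Phi(y)-\Phi'y\big)$$
sends the ball of radius $2s$ into itself. By Brouwer's theorem it has a fixed point $y_s$, which satisfies $\Phi(y_s)=se_m$ and $y_s=sw+o(s)$.

Put $x':=x^0+y_s$ and $\eta':=h_2(x')$. For small $s$ we have $x'\in\mathbb X$ and

$$
\eta'=h_2(x')=\dots=h_{m+1}(x')<h_1(x')<h_\omega(x')<h_0(x'),\qquad\omega\in\mathcal B. \tag{4}
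$$

*The two distributions.* By (b), there is a probability vector $p$ with $p_1=0$, all other entries positive, and $\sum_\omega p_\omega a_\omega=0$. Thus $x^0$ minimizes $\sum_\omega p_\omega h_\omega$.

By (c), the open segment from $a_0$ to $a_1$ meets the hyperplane. Hence there is a vector $\delta$, vanishing on $\mathcal B$, such that
$$\delta_1=1,\qquad \delta_0>0,\qquad \sum_\omega\delta_\omega(a_\omega,1)=0.$$
Fix $\epsilon>0$ so small that $p+\epsilon\delta$ is positive and $\epsilon\|\delta\|_1<p_0$.

Choose subgradients $a'_\omega\in\partial h_\omega(x')$. They converge to $a_\omega$ as $s\to0$ [11, Theorem 24.5]. Set $p'_1:=\epsilon$ and $p'_\omega:=p_\omega$ on $\mathcal B$, and determine the remaining $m+1$ entries from
$$\sum_\omega p'_\omega(a'_\omega,1)=(0,1).$$
By (c), the vectors $(a_0,1),(a_2,1),\dots,(a_{m+1},1)$ form a basis of $\mathbb R^{m+1}$. The system therefore has a unique solution for small $s$, and $p'\to p+\epsilon\delta$ as $s\to0$.

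For small $s$, then, $p'$ is a positive probability vector, $x'$ minimizes $\sum_\omega p'_\omega h_\omega$, and condition (b) of Lemma 2 holds. Conditions (a) and (c) of that lemma follow from hypothesis (a) and (4). □

#### 4.2.3 Proof of necessity

*Proof of Theorem 2* Let $g_1,\dots,g_J\in\mathcal H$ be such that $R$ is not submodular. Since $R$ may be nonsmooth, we first use a Moreau envelope to localize the violation. We then apply Lemma 2.

*Step 1: a local violation.* For $\epsilon>0$, let
$$R_\epsilon(u):=\min_v\{R(v)+\|v-u\|^2/(2\epsilon)\}.$$
This function is continuously differentiable. With $P:=-\nabla R_\epsilon(u)$, the minimizer is $v=u+\epsilon P$, and $-P\in\partial R(v)$ [11, Theorem 31.5]. Since $R_\epsilon\to R$ as $\epsilon\to0$, we can fix $\epsilon$ such that $R_\epsilon$ is not submodular.

A continuously differentiable function is submodular if each partial derivative is nonincreasing in each of the other variables. Hence there are $u^0$, indices $i\ne k$ and $\bar t>0$ with the following property. If $(P(t),v(t))$ denotes the pair associated with $u^0-te_i$, then $P_k(\bar t)>P_k(0)$.

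For $s<t$, write $\delta P:=P(t)-P(s)$ and $\delta v:=v(t)-v(s)$. Then $\delta v=\epsilon\,\delta P-(t-s)e_i$. Monotonicity of $\partial R$ gives $\delta P\cdot\delta v\le0$, that is,

$$
\epsilon\|\delta P\|^2\le(t-s)\,\delta P_i .
$$

Thus $P_i(t)$ is nondecreasing, and $\delta P_k>0$ implies $\delta P_i>0$.

By (1) and the sentence following it, each $P(t)$ is a probability vector. Choose $t_1\in(0,\bar t)$ with $P_k(0)<P_k(t_1)<P_k(\bar t)$. Then $P_i(t)\ge P_i(t_1)>0$ on $[t_1,\bar t]$. Divide this interval into pieces on each of which $\|\delta P\|_1<P_i(t_1)$. On some piece $\delta P_k>0$. The pairs $(P,v)$ and $(P',v')$ at its endpoints satisfy

$$
P'_k>P_k,\qquad P'_i>P_i>\|P'-P\|_1,\qquad v'_j-v_j=\epsilon(P'_j-P_j)\ \ (j\ne i). \tag{5}
$$

*Step 2: the decisions.* Put $\eta:=R(v)$, and let $x$ attain $R(v)$. Since $-P\in\partial R(v)$, (1) gives $G(P)=\eta+P\cdot v$. We also have

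$$
g_j(x)-v_j\le\eta\quad\text{for all } j. \tag{6}
$$

Averaging (6) with weights $P$ shows that $x$ minimizes $\sum_jP_jg_j$, and that (6) is an equality whenever $P_j>0$. Define $\eta'$ and $x'$ from $v'$ in the same way.

*Step 3: the scenarios.* Fix $\rho>\|v'-v\|_\infty$. Use the scenarios below, where $j$ ranges over the indices other than $i$, and omit those with $p_\omega=p'_\omega=0$.

| scenario | cost | $p_\omega$ | $p'_\omega$ |
|---|---|---|---|
| $0$ | $g_i-v_i+3\rho$ | $P_i$ | $P'_i$ |
| $(j,1)$ | $g_j-v_j+\rho$ | $\min\{P_j,P'_j\}$ | $\min\{P_j,P'_j\}$ |
| $(j,2)$ | $g_j-(v_j+v'_j)/2$ | $(P_j-P'_j)_+$ | $(P'_j-P_j)_+$ |

Up to constants, the two expected costs are $\sum_jP_jg_j$ and $\sum_jP'_jg_j$. They are therefore minimized by $x$ and $x'$.

Measure costs at $x$ relative to $\eta$, and costs at $x'$ relative to $\eta'$. By (5) and (6):

- Scenario 0 has relative cost $3\rho$ at $x$ and more than $2\rho$ at $x'$.
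- Each retained scenario $(j,1)$ has relative cost in $(0,2\rho)$ at both decisions.
- Each retained scenario $(j,2)$ has relative cost $|v'_j-v_j|/2\in(0,\rho)$ at the decision where its weight is positive. Its relative cost at the other decision is negative.

This is condition (a) of Lemma 2. Condition (b) follows from (5), because $\|p'-p\|_1=\|P'-P\|_1$. Condition (c) holds with $(k,2)$ as scenario 1. □

*Remark 1* The counterexample can be taken small. Suppose that submodularity fails at $v,w$. By Helly's theorem, each of $R(v\wedge w)$ and $R(v\vee w)$ is determined by at most $m+1$ of the functions. Discarding the others cannot increase $R(v)$ or $R(w)$. We may thus assume $J\le2m+2$, and (C2) then fails for an instance with at most $2J-1\le4m+3$ scenarios.

#### 4.2.4 Proofs of the structural results

*Proof of Theorem 3* (i) The set $A$ contains the vertices of a full-dimensional simplex $S$. Suppose that it contains another point $a$. We may assume $a\notin S$. Indeed, if $a\in S$, exchange $a$ with a vertex at which its barycentric coordinate is positive. That vertex lies outside the new simplex.

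Some facet hyperplane of $S$ now strictly separates $a$ from the opposite vertex. This gives condition (c) of Lemma 3. Finitely many points of $A$ give condition (b), and adding constants gives condition (a). This contradicts nestedness.

(ii) If the $g_j$ are substitutes, then the model $\{g_j+b\}$ is nested by Proposition 1 and Theorem 1. Part (i) gives the stated condition.

Conversely, assume the condition. The functions $\max_jg'_j$ and $\min_jg'_j$ are nondecreasing, where right derivatives are used. If the $g_j$ have a common minimizer $x^*$, then $R(v)=\max_j\{g_j(x^*)-v_j\}$, which is submodular.

Otherwise, the derivatives take both signs on the interior of an interval $[\ell,u]\subset\mathbb X$, with all $g_j$ nonincreasing to its left and nondecreasing to its right. Restricting $x$ to $[\ell,u]$ does not change $R$. Let $f_+$ and $f_-$ be antiderivatives of $\max_jg'_j$ and $\min_jg'_j$, and let $d_j$ minimize $g_j$ on $[\ell,u]$. By the condition, $g'_j=f'_-$ almost everywhere to the left of $d_j$, and $g'_j=f'_+$ almost everywhere to the right. Hence, on $[\ell,u]$,

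$$
g_j=g_j(d_j)+\max\{f_+-f_+(d_j),\ f_--f_-(d_j)\}.
$$

Both $f_+$ and $f_-$ are convex, so Proposition 1 completes the proof. □

*Proof of Theorem 4* Call $\eta>0$ *regular* if $\mathcal D\cap\{\psi=\eta\}$ is dense in $\{\psi=\eta\}$. For such $\eta$, let
$$A_\eta:=\{a(z):z\in\mathcal D,\ \psi(z)=\eta\},\qquad S_\eta:=\operatorname{cl}\operatorname{conv}A_\eta.$$
By Lemma A-1, the regular levels are dense in $(0,\infty)$, the sets $S_\eta$ increase with $\eta$, and $c\in\operatorname{int}S_\eta$. Moreover, $0\in\operatorname{int}S_\eta$ for all regular $\eta$ above some $\eta_0$.

*Step 1: either (i) holds or some instance violates (C1)–(C3).* Suppose that no instance violates all three. Fix $x^0\in\operatorname{int}\mathbb X$. For $z\in\mathcal D$, the member $h(\cdot,z+Tx^0)$ has value $c\cdot x^0+\psi(z)$ and gradient $a(z)$ at $x^0$.

Let $\eta$ be regular, and choose regular levels $M>\eta_1>\max\{\eta,\eta_0\}$. Let $S$ be any full-dimensional simplex with vertices in $A_\eta$. One exists because $S_\eta$ has nonempty interior.

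We claim that $A_M\subset S$. Otherwise, a facet hyperplane of $S$ strictly separates some $a\in A_M$ from the opposite vertex. Lemma 3 then applies as follows:

- $h_0$ has gradient $a$ and comes from level $M$;
- $h_1,\dots,h_{m+1}$ correspond to the vertices of $S$ and come from level $\eta$;
- $\mathcal B$ consists of finitely many members from level $\eta_1$ whose gradients contain $0$ in the interior of their convex hull.

This contradiction proves the claim. Consequently,
$$S_M\subset S\subset S_\eta\subset S_M,$$
and all three sets coincide.

Every point of $A_\eta$ is a vertex of some full-dimensional simplex with vertices in $A_\eta$, and every such simplex equals $S_M$. Hence $A_\eta$ is the vertex set of $S_M$. Any two regular levels admit a common $M$, so this set does not depend on $\eta$. The points of $\mathcal D$ on regular levels are dense in $\mathbb R^r$, and $\nabla\psi$ is continuous on $\mathcal D$ [11, Theorem 25.5]. Therefore $A$ is the same set of $m+1$ points, which proves (i).

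*Step 2: the form of the costs.* Assume (i) from now on. Both $0$ and $c$ lie in the interior of $\operatorname{conv}A$, so $a_0,\dots,a_m$ are affinely independent. The function $\psi$ is the supremum of its tangent planes at points of $\mathcal D$. Grouping them by slope gives

$$
h(x,\xi)=\max_{0\le j\le m}\{a_j\cdot x+\beta_j(\xi)\} \tag{7}
$$

with finite $\beta_j(\xi)$. By Lemma A-2, the functions $x\mapsto a_j\cdot x$ are substitutes on $\mathbb X$ if and only if (ii) holds.

If (ii) holds, then (7) and Proposition 1 show that the costs of every instance are substitutes. Theorem 1 applies.

*Step 3: failure of (ii).* If (ii) fails, Theorem 2 gives an instance that violates (C1)–(C3) and has costs of the form $a_j\cdot x+b$. Adding a common constant to all costs does not affect effectiveness. It therefore suffices to show that, on $\mathbb X$, model (3) contains $a_j\cdot x+b$ for every $j$ and every large $b$.

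Choose $w$ with $a_j\cdot w>a_l\cdot w$ for all $l\ne j$. Then $(a_j-c)\cdot w>0$, because $c\in\operatorname{int}\operatorname{conv}A$. By (3) and (7),

$$
h(x,-sTw)=h(x+sw,0)-s\,c\cdot w=\max_l\{a_l\cdot x+\beta_l(0)+s(a_l-c)\cdot w\}.
$$

For large $s$, the maximum is attained at $l=j$ throughout $\mathbb X$. The constant term is continuous in $s$ and tends to infinity, as required. □

## 5 Illustration

We apply Theorem 4 with $T=I$ to three families of models.

*Example 2 (Assembly)* This model is of the type studied in [15]. Component $j$ is ordered $x_j$ periods before a due date and has lead time $\xi_j$. Assembly starts when the due date has been reached and all components have arrived. With holding rates $\kappa_j>0$ and delay penalty $\beta>0$, the cost is

$$
\sum_{j=1}^m\kappa_j(x_j-\xi_j)+\bar\beta\max_j(\xi_j-x_j)_+,\qquad\bar\beta:=\beta+\sum_j\kappa_j.
$$

The slopes are $\kappa$ and $\kappa-\bar\beta e_j$ for $j=1,\dots,m$. They form a simplex with $0$ in its interior. The model is thus nested whenever $\mathbb X$ is defined by bounds on the $x_j$ and on the differences $x_j-x_l$. The lead times may be arbitrarily dependent, and $m=1$ gives the newsvendor.

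In contrast, let $m\ge2$ and $\mathbb X=\{x\ge0:\sum_jx_j\le1\}$. The budget constraint violates condition (ii), and the model is not nested. □

*Example 3 (Several items)* Let
$$\psi(z)=\sum_j\big(b_j(z_j)_++\kappa_j(-z_j)_+\big),$$
with $b_j,\kappa_j>0$ and $-\kappa_j<c_j<b_j$. There are $2^m$ slopes. For $m\ge2$, the model is not nested on any full-dimensional $\mathbb X$, even a box. □

*Example 4 (Other penalties)* For one item, every penalty that satisfies the assumptions of Theorem 4 and has at least three slopes fails to be nested. Example 1 is a case in point. For $m\ge2$, the cost $\|\xi-x\|$ is not nested for any norm, because its set of slopes is centrally symmetric and a simplex is not. □

In a nested model, each scenario has a single level at which it stops being effective, and bisection locates that level. If the costs are substitutes, an ineffective subset can also be removed, in the sense of the assessment problem, at all larger levels without changing the optimal value.

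## 6 Discussion and future research

We have characterized the cost models for which the monotonicity conjectures of [8] hold for all finite data with positive nominal probabilities. The main conclusions are:

- For models closed under constants, all three conjectures are equivalent to submodularity of the minimax value.
- For such models, nestedness under the total variation distance implies nestedness under every admissible divergence.
- For random right-hand sides, under the assumptions of Theorem 4, nestedness requires $m+1$ slopes and matching constraints. The newsvendor is the one-dimensional case.

These results concern guarantees over all instances. A particular instance of a model that is not nested may still satisfy (C2), as the test problems of [8] do on the grid used there.

Several questions remain. We have proved necessity only for the total variation distance, and other divergences may admit larger classes of nested models. Theorem 4 does not cover penalties with more than one minimizer, such as pure shortage costs. For those, Theorems 1 and 2 give a characterization only once random constants are allowed. It would also be useful to know which multistage models [10] have nested effective scenario paths.

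## Appendix

### A-1 Regular levels

**Lemma A-1** *Under the assumptions of Theorem 4, almost every $\eta>0$ is regular. The sets $S_\eta$ increase with $\eta$ and contain $c$ in their interiors. For all sufficiently large regular $\eta$, they contain $0$ in their interiors.*

*Proof* For a unit vector $e$, the map $s\mapsto\psi(se)$ is a locally Lipschitz increasing bijection of $(0,\infty)$. Let $z(e,\eta)$ be the point on this ray at level $\eta$. It depends continuously on $(e,\eta)$.

The complement of $\mathcal D$ is null [11, Theorem 25.5], and locally Lipschitz maps of the line preserve null sets. Hence, for almost every $e$, we have $z(e,\eta)\in\mathcal D$ for almost every $\eta$. By Fubini's theorem, almost every $\eta$ is regular.

For regular $\eta$, let $\Pi_\eta$ be the closed convex hull of the gradients of $\psi$ at level $\eta$. This set is compact, and $S_\eta=c-T^\top\Pi_\eta$. Let $\psi(z)<\eta$, $\pi\in\partial\psi(z)$ and $e\ne0$. Choose $s>0$ with $\psi(z+se)=\eta$. Approximating $z+se$ by points of $\mathcal D$ on the same level, and passing to a subsequence, gives some $\pi'\in\Pi_\eta\cap\partial\psi(z+se)$. By convexity,

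$$
\pi\cdot e\le\frac{\eta-\psi(z)}{s}\le\pi'\cdot e .
$$

Since $e$ is arbitrary, $\pi\in\Pi_\eta$. In particular, the sets $\Pi_\eta$ increase with $\eta$. Taking $z=0$ shows that the support function of $\Pi_\eta$ is positive in every direction, so $0\in\operatorname{int}\Pi_\eta$.

If $Tw=0$, then $h(\cdot,0)$ is linear along $w$, and bounded sublevel sets force $w=0$. Thus $T^\top$ is onto, and $c\in\operatorname{int}S_\eta$.

Finally, choose a sphere centered at the origin on which $h(x,0)>h(0,0)$. Let $\eta$ be regular and larger than $\psi(-Tx)$ on this sphere. For $x$ on the sphere and $\pi\in\partial\psi(-Tx)$, the vector $a:=c-T^\top\pi$ lies in $S_\eta$ and is a subgradient of $h(\cdot,0)$ at $x$. Hence $a\cdot x\ge h(x,0)-h(0,0)>0$. It follows that $0\in\operatorname{int}S_\eta$. □

### A-2 Feasible sets

The description of sublattices used below is classical; compare [7]. We include the argument for completeness.

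**Lemma A-2** *Let $a_0,\dots,a_m$ be the vertices of a simplex with $0$ in its interior. The functions $x\mapsto a_j\cdot x$ are substitutes on $\mathbb X$ if and only if $\mathbb X$ has the form in Theorem 4(ii).*

*Proof* Let $\theta>0$ be the barycentric coordinates of $0$. The map $(x,t)\mapsto y=(a_j\cdot x+t)_j$ is a linear bijection of $\mathbb R^{m+1}$, and $t=\theta\cdot y$. Let $Y$ be the image of $\mathbb X\times\mathbb R$. Then

$$
R(v)=\min\{-\theta\cdot y:\ y\in Y,\ y\le v\}. \tag{8}
$$

If $\mathbb X$ has the stated form, then $Y=\{y:y_j-y_l\le\alpha_{jl}\ \text{for all }j,l\}$, which is closed under $\wedge$ and $\vee$. If $y$ and $y'$ attain (8) for $v$ and $v'$, then $y\wedge y'$ and $y\vee y'$ are feasible for $v\wedge v'$ and $v\vee v'$. Their objective values have the same sum, so $R$ is submodular.

Conversely, let $R$ be submodular. By (8), the function $R(v)+\theta\cdot v$ is nonnegative and vanishes exactly on $Y$. It is submodular, so $Y$ is closed under $\wedge$ and $\vee$.

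Put $\alpha_{jl}:=\max_{x\in\mathbb X}(a_j-a_l)\cdot x$, and let $y$ satisfy $y_j-y_l\le\alpha_{jl}$ for all $j,l$. Since $Y$ is invariant under adding multiples of $\mathbf 1$, there is $y^{jl}\in Y$ with
$$y^{jl}_j=y_j,\qquad y^{jl}_l=y_j-\alpha_{jl}\le y_l.$$
The vector $\bigwedge_ly^{jl}$ is at most $y$ and agrees with $y$ in coordinate $j$. Hence $y=\bigvee_j\bigwedge_ly^{jl}\in Y$. Thus these inequalities define $Y$, and the corresponding inequalities define $\mathbb X$. □
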